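# Approximation Schemes for Multi-covering with Disks and Heterogeneous Servers in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Cost Multi-Covering (MCMC) problem, each server receives one disk centered at it, each client $c$ must lie in at least $k(c)$ disks, and a disk of radius $r$ costs $r^\alpha$. The known PTAS treats nearby servers as interchangeable. We ask what happens when every server $s$ has its own cost function $f_s$, which is only required to be non-decreasing. For $\mathbb{R}^d$ with fixed $d$, and for metrics of constant doubling dimension, we give a deterministic algorithm that runs in polynomial time for every fixed $\epsilon>0$. It finds radii of cost at most $(1+\epsilon)$ times the optimum that meet all demands after being expanded by a factor $1+\epsilon$. The demands are arbitrary. Unless P = NP, neither relaxation can be dropped, and the expansion is needed even on a line. For costs of bounded polynomial growth, including weighted powers with opening costs and all concave functions, we obtain a PTAS without expansion. The main idea is a separation property of approximate disks, which lets us treat clients of small and large residual demand almost independently.

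## 1 Introduction

An instance of MCMC consists of a set $C$ of $n$ *clients*, a set $S$ of $m$ *servers*, and demands $k:C\to\{0,1,\dots,m\}$. A radius assignment $\gamma:S\to\mathbb{R}_{\ge0}$ is a *disk $k$-cover* if every client $c$ is within distance $\gamma(s)$ of at least $k(c)$ servers $s$. The objective is to minimize $\sum_s\gamma(s)^\alpha$ for a constant $\alpha>0$.

Huang, Feng, Wang and Xu [1] gave a PTAS for MCMC in $\mathbb{R}^d$. Their dynamic program records only how many disks are centered in each small box. The actual centers are chosen later, and a conflict is resolved by handing a disk to another server in the same box. This is cheap because all servers charge the same price.

We study the problem without this assumption. In *Heterogeneous MCMC* (HMCMC), each server $s$ has a non-decreasing cost function $f_s:[0,\infty)\to[0,\infty]$, and we minimize

$$Cost(\gamma)=\sum_{s\in S}f_s(\gamma(s))$$

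over all disk $k$-covers. We denote the minimum by $Cost_{OPT}$. This models different energy prices and path-loss exponents, opening costs, discrete power levels, range limits, and ranges that have already been paid for. A server can now cost arbitrarily more than its neighbor. A disk can also cost the same as a much smaller one, so small disks cannot be charged to large ones. Is an approximation scheme still possible?

### 1.1 Related Works

For identical costs, Lev-Tov and Peleg [2] and Bilò *et al.* [3] gave PTASes for unit demands. For arbitrary demands, Bhowmick, Varadarajan and Xue [4] obtained a constant factor in $\mathbb{R}^d$, and Bhowmick, Inamdar and Varadarajan [5] obtained one in general metrics. The PTAS of [1] runs in time $n^{O(1)}m^{O(1/\epsilon)^{O(d/\alpha)}}$.

For the weighted objective $\sum_s(w_s\gamma(s))^\alpha$ with $\alpha\ge1$, Bar-Yehuda and Rawitz [6] gave a $3^\alpha k_{\max}$-approximation in any metric, where $k_{\max}$ is the largest demand. This objective is explicitly left aside in [5]. We know of no better published ratio for it with arbitrary demands, even in the plane.

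Bansal and Pruhs [7] gave a constant factor for multi-covering by given weighted disks in the plane, using quasi-uniform sampling [8, 9]. As pointed out in [4], this does not enforce distinct centers. Har-Peled and Lee [10] gave a PTAS for weighted covering by fat objects that may be slightly expanded. Their result is the closest to ours for unit demands, where distinct centers are not an issue.

### 1.2 Our Contributions and Main Ideas

A metric has *doubling dimension* at most $d$ if every disk can be covered by $2^d$ disks of half its radius. Subsets of $\mathbb{R}^d$ have doubling dimension $O(d)$. Let $N$ denote the input size.

**Theorem 1.1.** *Given $0<\epsilon<1$ and an HMCMC instance of doubling dimension at most $d$ with finite optimum, one can deterministically find, in $N^{(2^d/\epsilon)^{O(d/\epsilon)}}$ time, an assignment $\gamma$ such that $Cost(\gamma)\le(1+\epsilon)Cost_{OPT}$ and $(1+\epsilon)\gamma$ is a disk $k$-cover.*

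**Corollary 1.1.** *Fix $d$ and $\alpha$. HMCMC has a deterministic PTAS, without expansion, on instances of doubling dimension at most $d$ in which $f_s(\lambda r)\le\lambda^\alpha f_s(r)$ for all $s$, all $r$ and all $\lambda\ge1$.*

The condition holds for $f_s(r)=w_sr^{\alpha_s}$ with $0<\alpha_s\le\alpha$ and arbitrary weights $w_s\ge0$. It still holds if each server adds its own opening cost for $r>0$. With $\alpha=1$, it holds for every concave cost function. For identical power costs, the dependence on $\epsilon$ in [1] is better than ours.

For general costs, both relaxations in Theorem 1.1 are necessary.

**Theorem 1.2.** *Unless P = NP, the following hold even if all $f_s$ take values in $\{0,1,\infty\}$.*

1. *HMCMC has no PTAS on the line.*
2. *In the plane, no polynomial time algorithm always finds $\gamma$ such that $Cost(\gamma)\le Cost_{OPT}$ and $1.1\gamma$ is a disk $k$-cover.*

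Our algorithm never moves a disk to another server. Given a fractional solution, it first buys for each server a *base* radius that the solution almost surely reaches. It remains to extend some of these disks, and each extension covers a *ring*.

Call a client *light* if it lies in a bounded fractional amount of rings, and *heavy* otherwise. Light clients have bounded residual demand, so they can be handled by dynamic programming. For heavy clients, we show that the fractional solution can be rounded with almost no loss.

The difficulty is that both solutions may want the same rings, and we cannot afford to pay twice. After disks are approximated by unions of cells, we prove that the rings containing a given client and at least one light client are all hit by a *constant* number of light clients, apart from rings that are cheap on average. Consequently, a sufficiently heavy client receives only a tiny part of its coverage from rings that are useful to light clients. An averaging argument then handles the clients in between.

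## 2 Preliminaries

Let $X$ be the set of client and server locations, with $|X|\ge2$. Several servers may share a location. Write $D(s,r)=\{x\in X:\operatorname{dist}(s,x)\le r\}$.

Only the radii in $\{0\}\cup\{\operatorname{dist}(s,c):c\in C\}$ matter for a server $s$. Let $R_s$ be the set of those with finite cost. We assume that these costs are given as rationals and scale them to integers. (Irrational costs can be rounded up within a factor $1+\epsilon$.) From now on, all assignments satisfy $\gamma(s)\in R_s$.

We assume that $d\ge1$ and $1/\epsilon\ge20$ are integers, and prove the ratio $1+O(\epsilon)$. Set

$$\Gamma=9\cdot256^d/\epsilon,\qquad q=(8\Gamma^2)^d.$$

We use the standard packing bound: for $\rho\ge1$, a disk of radius $\rho\delta$ contains at most $(4\rho)^d$ points whose pairwise distances exceed $\delta$.

Scale the metric so that distinct points are at distance at least $\Gamma$. The *level* $\ell(r)$ of a radius $r\ge\Gamma$ is the integer $\ell$ with $\Gamma^{\ell+1}\le r<\Gamma^{\ell+2}$. We put $\ell(0)=0$ and $h=\ell(\operatorname{diam}X)+3$. Note that $h$ is polynomial in $N$.

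The following trees replace the $\Gamma$-trees of [1], and are built in the manner of Talwar [11]. Let $Y_0=X$. For $1\le i\le h$, let $Y_i$ be a maximal subset of $Y_{i-1}$ whose pairwise distances exceed $\Gamma^i$. Then $Y_h$ is a single point. Fix an order on $X$.

**Definition 1.** *For $t\in\{0,\dots,\Gamma-1\}$, the parent of $u\in Y_{i-1}$ is the first $z\in Y_i$ with $\operatorname{dist}(u,z)\le\Gamma^i+t\Gamma^{i-1}$. The points of $X$ descending from $z\in Y_i$, if there are any, form a level-$i$* cell *with* anchor *$z$. The cells of all levels form the* $\Gamma$-tree *$T_t$.*

The leaves of $T_t$ are the single points, and its root is $X$. Every point of a level-$i$ cell is within distance $2(\Gamma+\dots+\Gamma^i)\le3\Gamma^i$ of the anchor. By the packing bound, a cell has at most $(8\Gamma)^d\le q$ children.

### 2.1 Overview of Our Approach

1. We replace disks by unions of cells, and prove the hitting property of the resulting rings. (Section 3)
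2. We cover clients of bounded residual demand by dynamic programming. (Section 4)
3. We round fractional solutions, losing a factor $1-\epsilon$ and an additive constant in the coverage of each client. (Section 5)
4. We combine the two. If the dynamic program pays more than the fractional solution suggests, we obtain a cutting plane. (Section 6)

Theorem 1.2 is proved in Section 7.

## 3 Approximate Disks and Rings

**Definition 2.** *For a $\Gamma$-tree $T$ and $r\in R_s$, the* A-Disk *$A(s,r)$ is the union of the level-$\ell(r)$ cells that meet $D(s,r)$. Its level is $\ell(r)$. Its* multiplicity *$\pi(s,r)$ is the number of level-$(\ell(r)+3)$ cells that meet it. It is* good *if $\pi(s,r)=1$, and* bad *otherwise.*

**Lemma 3.1.** *The A-Disks of a server are nested, each consists of at most $q$ cells of its level, and $D(s,r)\subseteq A(s,r)\subseteq D(s,(1+\epsilon)r)$.*

*Proof.* Nesting holds because $\ell$ is non-decreasing and cells are nested. For $r=0$ the A-Disk is a single point. Otherwise, let $\ell=\ell(r)$. The anchors of the cells of $A(s,r)$ are within $r+3\Gamma^\ell\le2\Gamma^{\ell+2}$ of $s$, so there are at most $q$ of them. Each of these cells has diameter at most $6\Gamma^\ell\le\epsilon r$. ◻

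**Lemma 3.2.** *For fixed $s$ and $r$, the average of $\pi(s,r)$ over the trees $T_t$ is at most $1+\epsilon$.*

*Proof.* Let $i=\ell(r)+3$, so that $r<\Gamma^{i-1}$. A level-$i$ cell meets $A(s,r)$ if and only if it meets $D(s,r)$. Its anchor then lies in $Y'=Y_i\cap D(s,4\Gamma^i)$. Hence $\pi(s,r)\le|Y'|\le16^d$.

Suppose that $\pi(s,r)>1$. Then two level-$(i-1)$ cells meeting $D(s,r)$ have anchors $u,u'$ with different parents. Both anchors are within $4\Gamma^{i-1}$ of $s$. Let $z\in Y'$ be the earlier parent, say that of $u$, and put $\theta=\Gamma^i+t\Gamma^{i-1}$. Then $\operatorname{dist}(u,z)\le\theta<\operatorname{dist}(u',z)$, and so $|\operatorname{dist}(s,z)-\theta|\le4\Gamma^{i-1}$.

For each $z\in Y'$, this holds for at most 9 values of $t$. The average is therefore at most $1+9\cdot256^d/\Gamma=1+\epsilon$. ◻

An assignment $\gamma$ is an *AD-Cover* if each client $c$ lies in $A(s,\gamma(s))$ for at least $k(c)$ servers $s$. By Lemma 3.1, every disk $k$-cover is an AD-Cover, and every AD-Cover becomes a disk $k$-cover when expanded by $1+\epsilon$. Define

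$$\omega(s,r)=2\pi(s,r)-1,\qquad OPT_T=\min_{\text{AD-Covers }\gamma}\ \sum_s\omega(s,\gamma(s))\,f_s(\gamma(s)).$$

Applying Lemma 3.2 to the disks of an optimal solution gives the following.

**Corollary 3.1.** *Some $\Gamma$-tree $T$ has $OPT_T\le(1+2\epsilon)Cost_{OPT}$.*

We now fix a $\Gamma$-tree $T$.

### 3.1 Rings and the Hitting Property

**Definition 3.** *Fix an assignment $b$, called the* base. *A* ring *is a pair $e=(s,r)$ with $r\in R_s$ and $r>b(s)$. Its* outer disk *is $A(s,r)$ and its* hole *is $A(s,b(s))$. It contains the points of $A(s,r)\setminus A(s,b(s))$, and its cost is $g(e)=f_s(r)-f_s(b(s))$.*

A ring inherits its level, the values $\pi$ and $\omega$, and the property of being good from its outer disk. The *residual demand* of a client is

$$k_b(c)=k(c)-|\{s:c\in A(s,b(s))\}|.$$

For a set $F$ of rings, let $g(F)$ be its total cost. Let $\operatorname{cov}_F(c)$ be the number of *distinct servers* having a ring in $F$ that contains $c$. Let $\gamma_F(s)$ be the largest among $b(s)$ and the radii of the rings of $s$ in $F$. Then $Cost(\gamma_F)\le Cost(b)+g(F)$. Moreover, $\gamma_F$ is an AD-Cover if $\operatorname{cov}_F(c)\ge k_b(c)$ for every client $c$.

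**Lemma 3.3.** *Every $L\subseteq X$ has a subset of at most $q^2$ points, called its* core, *such that any A-Disk containing the core contains $L$.*

*Proof.* If $|L|\le q$, take $L$ itself. Otherwise, let $j<h$ be the highest level at which $L$ meets more than $q$ cells. It meets at most $q^2$ cells of level $j$, and we take one point of $L$ from each. An A-Disk of level at most $j$ meets at most $q$ level-$j$ cells, so it cannot contain the core. An A-Disk of higher level is a union of level-$j$ cells, so it contains $L$ if it contains the core. ◻

The next lemma is the key to our approach. Put $H=3q^6$.

**Lemma 3.4.** *For every $c\in X$ and $L\subseteq X$, there is a set $W\subseteq L$ with $|W|\le H$ that meets every good ring containing both $c$ and a point of $L$.*

*Proof.* If $c\in L$, take $W=\{c\}$. Otherwise, let $P_j$ be the level-$j$ cell containing $c$. Let $j_1<j_2<\cdots$ be the levels $j$ for which $P_j\setminus P_{j-1}$ meets $L$, and choose $c_a\in L\cap(P_{j_a}\setminus P_{j_a-1})$. Using only indices $a$ that exist, we put into $W$:

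- the points $c_a$ with $a\le q+1$;
- for each $a\le q+3$ and each level-$\max(j_a-3,0)$ cell $Q\subseteq P_{j_a}$, the core of $L\cap Q$.

Then $|W|\le q+1+(q+3)q^5\le H$.

Consider a good ring of level $\ell$ that contains $c$ and some $c'\in L$. Its outer disk $A$ satisfies $P_\ell\subseteq A\subseteq P_{\ell+3}$.

*Case 1: $j_{q+1}$ exists and is at most $\ell$.* Then $A$ contains $c_1,\dots,c_{q+1}$. Suppose that the hole contains all of them. Since it contains $c_1\in P_{j_1}$ but not $c$, its level is less than $j_1$. The points $c_1,\dots,c_{q+1}$ lie in distinct cells of level $j_1$, and hence in distinct cells of every lower level. This is impossible, because the hole has at most $q$ cells. Thus one of these points is in the ring.

*Case 2: at most $q$ of the levels $j_a$ are at most $\ell$.* Since $c'\in P_{\ell+3}$, we have $c'\in P_{j_a}\setminus P_{j_a-1}$ for some $j_a\le\ell+3$, and so $a\le q+3$. Let $Q$ be the level-$\max(j_a-3,0)$ cell containing $c'$. Its level is at most $\ell$, so $Q\subseteq A$. The hole does not contain $c'$. By Lemma 3.3, it misses some point of the core of $L\cap Q$. That point belongs to $W$ and to the ring. ◻

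## 4 Covering Light Clients via Dynamic Programming

Fix a base $b$ and a positive integer $\kappa$. We first show that the coverage of a cell by large rings, truncated at $\kappa$, is witnessed by a few of them.

**Lemma 4.1.** *Let $P$ be a level-$i$ cell, and let $F$ be a set of rings of distinct servers, all of level at least $i-3$. There is a set $F'\subseteq F$ with $|F'|\le2\kappa q^4$ and $\operatorname{cov}_{F'}(c)\ge\min(\kappa,\operatorname{cov}_F(c))$ for all $c\in P$.*

*Proof.* First let $\kappa=1$. Consider each of the at most $q^3$ cells $Q\subseteq P$ of level $\max(i-3,0)$. Every outer disk either contains $Q$ or is disjoint from it. Among the rings whose outer disks contain $Q$, if there are any, select one whose hole has the lowest level.

This hole has at most $q$ cells. Each of them is either inside or disjoint from the hole of any other such ring. For each cell, select one such ring whose hole is disjoint from it, if one exists. The at most $q+1$ selected rings cover the same points of $Q$ as $F$ does.

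For general $\kappa$, perform this selection $\kappa$ times, each time among the rings not yet selected. A point of $P$ that lies in an unselected ring is covered in every round. ◻

**Lemma 4.2.** *Let $L\subseteq C$ satisfy $k_b(c)\le\kappa$ for all $c\in L$. In $N^{O(\kappa q^4)}$ time, one can deterministically compute a set $F_{b,L}$ of rings such that:*

1. *$\operatorname{cov}_{F_{b,L}}(c)\ge k_b(c)$ for all $c\in L$;*
2. *for every AD-Cover $\gamma$, we have $g(F_{b,L})\le\sum_{e\in F^*}\pi(e)g(e)$, where $F^*$ consists of the pairs $(s,\gamma(s))$ that are rings and meet $L$.*

*Proof.* A *labeling* gives each cell $P$ a set $F_P$ of at most $2\kappa q^4$ rings, such that $\operatorname{cov}_{F_{\{c\}}}(c)\ge k_b(c)$ at each leaf $\{c\}$ with $c\in L$. Its cost is

$$\sum_P g\big(F_P\setminus F_{\operatorname{parent}(P)}\big),$$

where the parent of the root has the empty label.

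A cheapest labeling is found by dynamic programming. At a leaf $P$, let $DP[P,F]$ be $0$ if $F$ is an allowed label, and $\infty$ otherwise. At an internal cell, let

$$DP[P,F]=\sum_{P'\text{ child of }P}\ \min_{F'}\big(g(F'\setminus F)+DP[P',F']\big).$$

At the root we minimize $g(F)+DP[X,F]$. There are $N^{O(\kappa q^4)}$ labels, which gives the time bound. Let $F_{b,L}$ be the union of the labels in a cheapest labeling. It satisfies (1), and its cost is at most that of the labeling.

It remains to construct a cheap labeling from any AD-Cover $\gamma$. At least one AD-Cover exists, since the optimum is finite. The rings of $F^*$ have distinct servers, and $\operatorname{cov}_{F^*}(c)\ge k_b(c)$ for $c\in L$.

Proceed top-down. At a level-$i$ cell $P$, take the label of the parent together with the level-$(i-3)$ rings of $F^*$ that meet $P$. Obtain $F_P$ by applying Lemma 4.1 to this set. By induction, for every $c\in P$,

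$$\operatorname{cov}_{F_P}(c)\ge\min\big(\kappa,\ |\{e\in F^*: e\text{ contains }c\text{ and has level at least }i-3\}|\big).$$

Hence the leaf conditions hold. A ring $e$ of level $\ell$ is paid for only at level-$(\ell+3)$ cells that meet it, and there are at most $\pi(e)$ of these. ◻

## 5 Covering Heavy Clients via Recursive Halving

Our rounding adapts quasi-uniform sampling [7, 8, 9]. We need two additional features: the cost may grow only by a factor $1+\epsilon$, and each server must end with one radius. We begin with a single halving step.

**Lemma 5.1.** *Let $E$ be a multi-set of sets, each the difference of two A-Disks, with non-negative weights $w$. Let $0<\eta\le1/2$. In deterministic polynomial time, one can find $U\subseteq E$ with $w(U)\le(\frac12+\eta)w(E)$ such that a point lying in $M$ members of $E$ lies in at least $(\frac12-\eta)M-q/\eta^4$ members of $U$.*

*Proof.* A *trace* of a subfamily $E'$ is a non-empty set of the form $\{e\in E':x\in e\}$ for some $x\in X$.

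In a depth-first order of the leaves of $T$, every cell is an interval. The members of $E'$ are thus determined by at most $2q|E'|$ intervals, so $E'$ has at most $4q|E'|$ distinct traces. Summing over distinct traces $I$, we get

$$\sum_{e\in E'}\ \sum_{I\ni e}\frac1{|I|}\le4q|E'|.$$

Hence some $e\in E'$ has $\sum_{I\ni e}1/|I|\le4q$. By repeatedly removing such a member and placing it last, we order $E$ as $e_1,e_2,\dots$ so that this bound holds for $e_j$ within $E_j=\{e_1,\dots,e_j\}$, for every $j$.

Sample the members with probability $1/2$, 4-wise independently. Call a trace $I$ *deficient* if fewer than $(\frac12-\eta)|I|-q/\eta^4$ of its members are sampled. The number of sampled members of $I$ has fourth central moment at most $3|I|^2/16$. Since $(a+a')^4\ge4a^3a'$ for $a,a'\ge0$, Markov's inequality gives

$$\Pr[I\text{ is deficient}]\le\frac{3|I|^2/16}{(\eta|I|+q/\eta^4)^4}\le\frac{3\eta}{64q|I|}.$$

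Call $e_j$ *forced* if it belongs to a deficient trace of $E_j$. By the choice of the order, this has probability at most $\eta$. Let $U$ consist of the sampled members and the forced members. The expectation of $w(U)$ is at most $(\frac12+\eta)w(E)$.

The coverage bound holds for every outcome. Fix a point $x$. If all members containing $x$ are forced, they all belong to $U$. Otherwise, let $e_j$ be the last unforced one. The trace of $x$ in $E_j$ is not deficient, and all later members containing $x$ belong to $U$. This gives the bound.

Finally, we enumerate a 4-wise independent sample space of polynomial size [12] and keep the lightest $U$. ◻

**Lemma 5.2.** *There is an integer $\tau=O(q/\epsilon^4)$ with the following property. Fix a base $b$, and let $z\ge0$ be a vector on the rings whose sum over the rings of each server is at most 1. In deterministic polynomial time, one can find a set $F$ of rings such that*

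$$g(F)\le(1+\epsilon)\sum_e g(e)z_e,\qquad \operatorname{cov}_F(c)\ge(1-\epsilon)\sum_{e\ni c}z_e-\tau\quad\text{for all }c\in C.$$

*Proof.* Let $2^p$ be the least power of two that is at least the number of rings. Give each server $s$ a list of $2^p$ entries. The list has $\lfloor2^pz_e\rfloor$ copies of each ring $e$ of $s$, and is padded with copies of $(s,b(s))$, which we regard as an empty ring of cost zero.

We halve all lists $p$ times. When the lists have length $2^j$, let $G_j$ be $2^{-j}$ times the total cost of their entries, and let $\mu_j(c)$ be $2^{-j}$ times the number of entries containing $c$. Initially,

$$G_p\le\sum_eg(e)z_e,\qquad\mu_p(c)\ge\sum_{e\ni c}z_e-1.$$

To pass from $j$ to $j-1$, pair up the entries within each list. To a pair with radii $r\le r'$ at server $s$, associate the set $A(s,r')\setminus A(s,r)$ with weight $f_s(r')-f_s(r)$. Apply Lemma 5.1 to all these sets with $\eta_j=\epsilon/(8j^2)$. Keep the larger entry of a pair if its set is in $U$, and the smaller entry otherwise.

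The kept entries have total cost at most

$$\sum_{\text{pairs}}\Big((\tfrac12-\eta_j)g(s,r)+(\tfrac12+\eta_j)g(s,r')\Big),$$

so $G_{j-1}\le(1+2\eta_j)G_j$.

Suppose that $c$ lies in both entries of $M'$ pairs and in exactly one entry of $M$ pairs. The latter are exactly the pairs whose associated sets contain $c$. Hence at least $M'+(\frac12-\eta_j)M-q/\eta_j^4$ kept entries contain $c$. Since $2^j\mu_j(c)=2M'+M$, we obtain

$$\mu_{j-1}(c)\ge(1-2\eta_j)\mu_j(c)-2^{1-j}q/\eta_j^4.$$

At the end, each server has one entry. Let $F$ consist of the entries other than padding, so that $g(F)=G_0$ and $\operatorname{cov}_F(c)=\mu_0(c)$. Since $\sum_j2\eta_j\le\epsilon/2$, both claims hold for any integer

$$\tau\ge1+\sum_{j\ge1}2^{1-j}q\,(8j^2/\epsilon)^4.$$

The right side is $O(q/\epsilon^4)$. ◻

## 6 Finding a Low Cost AD-Cover

Set $\kappa_j=(\tau/\epsilon)(H/\epsilon)^j$ for $0\le j\le1/\epsilon$, and let $\kappa=\kappa_{1/\epsilon}$. For an integer budget $B\ge0$, consider the polytope $\mathcal P(B)$ in variables $x_{s,r}\ge0$, $r\in R_s$, defined by

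$$\sum_rx_{s,r}=1\quad(s\in S),\qquad\sum_{(s,r):\,c\in A(s,r)}x_{s,r}\ge k(c)\quad(c\in C),\tag{6.1}$$

$$\sum_{s,r}\omega(s,r)f_s(r)x_{s,r}\le B,\tag{6.2}$$

and, for every base $b$ and every $L\subseteq C$ on which $k_b\le\kappa$,

$$\sum_{\text{rings }e\text{ meeting }L}\pi(e)g(e)x_e\ge g(F_{b,L}).\tag{6.3}$$

By Lemma 4.2, the incidence vector of every AD-Cover satisfies (6.3). Hence $\mathcal P(B)$ is non-empty whenever $B\ge OPT_T$.

As with the knapsack-cover inequalities of Carr *et al.* [13], we do not separate this whole family. We test only the inequality that the rounding needs.

### 6.1 The Round-or-Cut Algorithm

**Algorithm 1** Round-or-Cut$(x,B)$

**Input:** A rational vector $x$ and a budget $B$.
**Output:** A constraint of $\mathcal P(B)$ violated by $x$, or an AD-Cover.

1. If $x$ violates non-negativity, (6.1) or (6.2), return a violated constraint.
2. For each server $s$, let $b(s)$ be the largest $r\in R_s$ with $\sum_{r'\ge r}x_{s,r'}\ge1-3\epsilon$. All rings below refer to this base.
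3. For each client $c$, let $\mu(c)=\sum_{e\ni c}x_e$. The *depth* of a ring is the minimum of $\mu$ over the clients in it, or $\infty$ if there are none.
4. Choose $j\in\{1,\dots,1/\epsilon\}$ minimizing the sum of $g(e)x_e$ over the rings with depth in $(\kappa_{j-1},\kappa_j]$.
5. Let $L=\{c\in C:\mu(c)\le\kappa_j\}$, and compute $F_1=F_{b,L}$. If $x$ violates (6.3) for $(b,L)$, return this constraint.
6. Let $\mathcal H$ be the set of rings that are bad or have depth greater than $\kappa_{j-1}$. Put $z_e=x_e/(1-3\epsilon)$ for $e\in\mathcal H$, and $z_e=0$ otherwise. Compute $F_2$ from $z$ by Lemma 5.2.
7. Return $\gamma_{F_1\cup F_2}$.

### 6.2 Correctness Analysis

**Lemma 6.1.** *Algorithm 1 is well defined, and the assignment returned in step 7 is an AD-Cover.*

*Proof.* In the constraint (6.1) for a client $c$, each server whose base A-Disk contains $c$ contributes at most 1. The other servers contribute $\mu(c)$ in total. Hence

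$$k_b(c)\le\mu(c).$$

In particular, $k_b\le\kappa$ on $L$, so Lemma 4.2 applies in step 5. By the maximality of $b(s)$, the $x$-values of the rings of $s$ sum to less than $1-3\epsilon$. So Lemma 5.2 applies in step 6.

The set $F_1$ meets the residual demands in $L$. Now let $c\notin L$ be a client, and put $L'=\{c'\in C:\mu(c')\le\kappa_{j-1}\}$. Every ring outside $\mathcal H$ is good and meets $L'$. By Lemma 3.4, those containing $c$ are all hit by a set $W\subseteq L'$ of at most $H$ clients. Therefore

$$\sum_{e\ni c,\ e\notin\mathcal H}x_e\le\sum_{c'\in W}\mu(c')\le H\kappa_{j-1}=\epsilon\kappa_j<\epsilon\mu(c).$$

We also have $\tau=\epsilon\kappa_0<\epsilon\mu(c)$. Lemma 5.2 now gives

$$\operatorname{cov}_{F_2}(c)\ge\Big(\frac{(1-\epsilon)^2}{1-3\epsilon}-\epsilon\Big)\mu(c)\ge\mu(c)\ge k_b(c).$$

Thus each client has its residual demand met by $F_1$ alone or by $F_2$ alone. In particular, no server is counted twice for the same client. ◻

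### 6.3 Cost of the AD-Cover

**Lemma 6.2.** *The AD-Cover returned in step 7 has cost at most $\frac{(1+\epsilon)^2}{1-3\epsilon}B$.*

*Proof.* Write $f_s(r)=f_s(b(s))+g(s,r)$ for $r>b(s)$. Using $\omega\ge1$ and the choice of $b$, constraint (6.2) gives

$$(1-3\epsilon)Cost(b)+\sum_e\omega(e)g(e)x_e\le B.\tag{6.4}$$

There are $1/\epsilon$ disjoint depth intervals in step 4. Hence the sum of $g(e)x_e$ over the chosen interval is at most $\epsilon B$.

Let $\mathcal L$ be the set of rings meeting $L$, that is, the rings of depth at most $\kappa_j$. A good ring has $\pi=\omega=1$, and it belongs to both $\mathcal L$ and $\mathcal H$ only if its depth is in the chosen interval. A bad ring has $\pi+1\le\omega$. Thus

$$\sum_{e\in\mathcal L}\pi(e)g(e)x_e+\sum_{e\in\mathcal H}g(e)x_e\le\sum_e\omega(e)g(e)x_e+\epsilon B.\tag{6.5}$$

Since step 5 found no violation, $g(F_1)$ is at most the first sum in (6.5). By Lemma 5.2, $g(F_2)$ is at most $\frac{1+\epsilon}{1-3\epsilon}$ times the second. Together with (6.4), this yields

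$$Cost(b)+g(F_1)+g(F_2)\le\frac{1+\epsilon}{1-3\epsilon}(B+\epsilon B).\qquad◻$$

### 6.4 Time Complexity Analysis

We use the following form of the ellipsoid method [14, Theorem 6.4.1]. Suppose that a polytope is defined by inequalities of encoding length at most $\varphi$ and is given by a separation oracle. Then one can find a point in it, or report that it is empty, with a number of steps and oracle calls polynomial in $\varphi$ and the dimension.

*Proof of Theorem 1.1.* Fix $T$ and $B$. The constraints of $\mathcal P(B)$ have integer coefficients of polynomial length. Run the ellipsoid method with Algorithm 1 as its oracle, and stop as soon as an AD-Cover is returned. Until then, all answers are valid separating constraints. If the method outputs a point of $\mathcal P(B)$, one more call of Algorithm 1 on that point returns an AD-Cover. Hence the run can fail only if $\mathcal P(B)$ is empty, which implies $B<OPT_T$.

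The run succeeds for $B=\sum_s\max_{r\in R_s}\omega(s,r)f_s(r)$. By binary search, find an integer $B$ for which it succeeds, such that either $B=0$ or it fails for $B-1$. Since $OPT_T$ is a non-negative integer, $B\le OPT_T$.

Do this for all $\Gamma$ trees and return the cheapest AD-Cover $\gamma$. By Corollary 3.1 and Lemma 6.2,

$$Cost(\gamma)\le\frac{(1+\epsilon)^2(1+2\epsilon)}{1-3\epsilon}Cost_{OPT}=(1+O(\epsilon))Cost_{OPT}.$$

By Lemma 3.1, $(1+\epsilon)\gamma$ is a disk $k$-cover.

The running time is dominated by the calls to Lemma 4.2, and $\kappa q^4=(2^d/\epsilon)^{O(d/\epsilon)}$. Dividing $\epsilon$ by a constant completes the proof. ◻

*Proof of Corollary 1.1.* Apply Theorem 1.1 with parameter $\epsilon'$, and output the disk $k$-cover $(1+\epsilon')\gamma$. Its cost is at most $(1+\epsilon')^{\alpha+1}Cost_{OPT}$. It suffices to choose $\epsilon'=\Theta(\epsilon/(1+\alpha))$. ◻

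## 7 Necessity of the Two Relaxations

A ring on the line consists of two intervals, which is enough to encode vertex cover. Chan and Grant [15] used encodings of this kind for other geometric covering problems.

*Proof of Theorem 1.2.* (1) Minimum vertex cover is APX-hard on cubic graphs [16]. Given a cubic graph $G$, subdivide each edge twice to obtain $G'$. The vertex cover numbers satisfy

$$vc(G')=vc(G)+|E(G)|\le4\,vc(G).$$

Moreover, any vertex cover of $G'$ efficiently yields one of $G$ with at least $|E(G)|$ fewer vertices. A PTAS for the graphs $G'$ would therefore give one for cubic graphs.

Place one client for each edge of $G'$ at an even integer point. The vertices of degree three are pairwise non-adjacent, so we can put the three edges of each such vertex at positions $p,p+2,p+4$. We keep these triples and the remaining clients at distance at least 10 from one another. Create one server for each vertex as follows.

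- For a vertex of degree three, put the server at $p+1$. Its cost is 0 for $r=0$, is 1 for $0<r\le3$, and is infinite for $r>3$.
- For a vertex of degree two with clients at $p<p'$, put the server at their midpoint and let $\rho=(p'-p)/2$. Its cost is 0 for $r\le\rho-1$, is 1 for $\rho-1<r\le\rho$, and is infinite for $r>\rho$.

Let $k(c)$ be one more than the number of servers that can cover $c$ at cost zero. We may assume that each server takes the largest radius available at the price it pays. Paying 1 for a server then adds exactly the clients of the edges incident to its vertex. Hence a solution is feasible if and only if the paid servers form a vertex cover of $G'$.

(2) Minimum dominating set is NP-hard on finite induced subgraphs of the integer grid [17]. For each vertex $v$, put a client of demand 1 at $v$ and a server at $v+(0.1,0)$. The server's cost is 0 for $r=0$, is 1 for $0<r\le1.1$, and is infinite for $r>1.1$.

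A disk of radius $1.1$ at this server covers $v$ and its neighbors. All other clients are at distance at least $\sqrt2-0.1>1.21$, so expansion by the factor $1.1$ covers nothing more. An assignment as in the statement would therefore give a minimum dominating set. ◻

## References

[1] Z. Huang, Q. Feng, J. Wang, and J. Xu. PTAS for minimum cost multi-covering with disks. In *SODA*, 2021.

[2] N. Lev-Tov and D. Peleg. Polynomial time approximation schemes for base station coverage with minimum total radii. *Computer Networks*, 47(4):489–501, 2005.

[3] V. Bilò, I. Caragiannis, C. Kaklamanis, and P. Kanellopoulos. Geometric clustering to minimize the sum of cluster sizes. In *ESA*, 2005.

[4] S. Bhowmick, K. Varadarajan, and S.-K. Xue. A constant-factor approximation for multi-covering with disks. In *SoCG*, 2013. Full version: arXiv:1407.5674.

[5] S. Bhowmick, T. Inamdar, and K. Varadarajan. On metric multi-covering problems. arXiv:1602.04152, 2016.

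[6] R. Bar-Yehuda and D. Rawitz. A note on multicovering with disks. *Computational Geometry*, 46(3):394–399, 2013.

[7] N. Bansal and K. Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In *ESA*, 2012.

[8] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.

[9] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.

[10] S. Har-Peled and M. Lee. Weighted geometric set cover problems revisited. *Journal of Computational Geometry*, 3(1):65–85, 2012.

[11] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. In *STOC*, 2004.

[12] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

[13] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

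[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] T. M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47(2):112–124, 2014.

[16] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[17] B. N. Clark, C. J. Colbourn, and D. S. Johnson. Unit disk graphs. *Discrete Mathematics*, 86:165–177, 1990.
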